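# Undecidability and Arithmetic in the First Order Theory of Diagram Chasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper measures the logical strength of the first-order theory of diagrams in abelian categories introduced by Mahboubi and Piquerez. We prove that, in each fixed nonzero abelian category, it is undecidable whether the commutativity of two subdiagrams forces that of their union, already for quivers that become acyclic when one arrow is removed. Both numbers are optimal. We then construct a nonzero abelian category which nevertheless interprets no model of Robinson's weak arithmetic $\mathsf R$. Finally, we show that the theory of abelian categories having an indecomposable object is mutually interpretable, with parameters, with Robinson's arithmetic $\mathsf Q$.

**Keywords.** Diagram chasing, abelian categories, essential undecidability, interpretability

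## 1 Introduction

A diagram chase derives properties of some morphisms of an abelian category from properties of neighbouring ones. These morphisms are displayed on a *quiver*, that is, a directed multigraph. A routine step in such a proof merges several commutative diagrams into one. For instance, the following diagram commutes as soon as its two squares do:

$$\begin{array}{ccccc}\bullet&\to&\bullet&\to&\bullet\\ \downarrow&&\downarrow&&\downarrow\\ \bullet&\to&\bullet&\to&\bullet\end{array}$$

Mahboubi and Piquerez [17] call the task of deciding such implications the *commerge problem*. With a view to mechanizing diagram chases, they design a signature $\Sigma$ whose sorts are the finite acyclic quivers, and a variant $\mathring\Sigma$ which allows cycles. Their theories $\mathcal T_{\rm cat}$ and $\mathcal T_{\rm ab}$ axiomatize diagrams in small categories and in small abelian categories. For $\mathcal T_{\rm cat}$, they show that the commerge problem is decidable on acyclic quivers and undecidable in general, and that the full theory is undecidable.

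These negative results use an unbounded number of hypotheses, and they concern validity in all categories at once. One could thus hope to do better by merging only two diagrams, by allowing very few backward arrows, or by working in one well-chosen abelian category. Failing that, one would expect the reason to be the usual one, namely that the theory contains arithmetic. We examine these possibilities for two extensions of $\mathcal T_{\rm ab}$.

**Definition 1.** An object $S$ of an abelian category is *centrally indecomposable* if it is nonzero and $0,1$ are the only central idempotents of $\mathrm{End}(S)$. The theory $\mathcal T_{\rm ab}^{+}$, resp. $\mathcal T_{\rm ab}^{\rm ind}$, extends $\mathcal T_{\rm ab}$ by the existence of a nonzero, resp. centrally indecomposable, object.

Indecomposable objects, and in particular simple ones, are centrally indecomposable. Our results are as follows.

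- Two subdiagrams and one backward arrow make the commerge problem undecidable in *every* nonzero abelian category (Theorem 10). With one subdiagram, or with no backward arrow, it is decidable (Proposition 5). In particular, no consistent extension of $\mathcal T_{\rm ab}^+$ is decidable.
- The theory $\mathcal T_{\rm ab}^+$ does not interpret even the weak arithmetic $\mathsf R$. Neither does any consistent extension of it by Horn sentences (Theorem 16).
- The theory $\mathcal T_{\rm ab}^{\rm ind}$ interprets $\mathsf Q$ with one parameter, and is interpretable in $\mathsf Q$ (Theorem 20 and Proposition 21).

Section 2 sets up notation and recalls the background we use. Sections 3, 4 and 5 prove the three results in this order. Section 6 concludes and discusses related work.

## 2 Preliminaries

### 2.1 Quivers and diagrams

Quivers are finite, categories are small, and paths may be empty. A *diagram* $D$ over a quiver $Q$ in a category $\mathcal C$ is a functor from the free category $\langle Q\rangle$ to $\mathcal C$. It *commutes* if $D(p)=D(q)$ for all parallel paths $p,q$. In particular, a commutative diagram sends cycles to identities. A *path relation* on $Q$ is a congruence on $\langle Q\rangle$.

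The signatures $\Sigma$ and $\mathring\Sigma$ have a predicate $\mathrm{commute}$ on each sort, and function symbols $\mathrm{restr}$ for the restriction of diagrams. A category is a structure for both signatures, the sort $Q$ being interpreted by the diagrams over $Q$. We use $\mathcal T_{\rm ab}$ only through the description of its models: up to isomorphism, they are the structures given by abelian categories [17, Section 5]. Its axiom on the existence of composites is understood, as intended there, for composable pairs.

**Definition 2 (Commerge formula).** For subquivers $Q_0,\dots,Q_{k-1}$ of $Q$, the associated *commerge formula* is
$$\forall_Q\,x,\quad \bigwedge_{i<k}\mathrm{commute}(\mathrm{restr}_{Q_i}(x))\ \to\ \mathrm{commute}(x).$$
It is a *two-piece formula* if $k=2$, $Q=Q_0\cup Q_1$, and $Q$ becomes acyclic after the removal of one arrow, which does not belong to $Q_1$.

An abelian category is *nonzero* if it has a nonzero object.

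**Lemma 3.** *Every finite category has a faithful functor to every nonzero abelian category.*

*Proof.* Send an object to the set of morphisms having it as target, and let morphisms act by composition. This is a faithful functor to finite sets. Then fix $S\neq0$, send a finite set $I$ to $S^I$, and send a map to its matrix of zeros and ones. This functor is faithful too. ∎

### 2.2 Languages and interpretations

Let $L$ be the usual language of categories, with objects, morphisms, source, target, identities and composition. A diagram is a tuple of objects and morphisms. Its commutativity is a finite conjunction of equations. Indeed, on a quiver with $n$ vertices it suffices to compare paths of length at most $n$, since longer paths can be shortened by deleting simple cycles. Conversely, objects and morphisms are sorts of $\Sigma$, commutative triangles define composition, and composition defines identities.

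Sentences of $L$, $\Sigma$ and $\mathring\Sigma$ can therefore be effectively translated into each other, and interpretability does not depend on the choice of language. In $L$, abelian categories have a finite axiomatization, and direct sums and the addition of morphisms are definable [5, Chapter 2].

Interpretations are taken in the widest usual sense [14, Section 2.1]. They may use tuples, parameters and finitely many pieces, and they may translate equality by a definable congruence. The arithmetics $\mathsf Q$ and $\mathsf R$ are those of [23]. We need three facts about them.

- The theory $\mathsf Q$ extends $\mathsf R$. In a model of $\mathsf R$, the formula $x\le\underline n$ defines a set with exactly $n+1$ elements [23].
- The theory $\mathsf Q$ is interpretable in *adjunctive set theory* [19], whose two axioms are
$$\exists x\,\forall u,\ u\notin x\qquad\text{and}\qquad\forall x,y\ \exists x'\ \forall u,\ \bigl(u\in x'\leftrightarrow u\in x\vee u=y\bigr).$$
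- The bounded arithmetic $I\Delta_0+\Omega_1$ is interpretable in $\mathsf Q$ [9, Section V.5].

### 2.3 Inseparable sets

Two disjoint sets are *recursively inseparable* if no decidable set contains the first and avoids the second. A consistent theory is *essentially undecidable* if it has no consistent decidable extension.

A *word instance* consists of a finite monoid presentation $\langle B\mid\mathcal R\rangle$ and two words $p,q$ over $B$. It is *valid* if $p=q$ in the presented monoid. It is *finitely refutable* if some morphism from this monoid to a finite monoid separates $p$ from $q$.

**Theorem 4 (Gurevich [7], see also [8]).** *The valid and the finitely refutable word instances are recursively inseparable.*

The original statement concerns semigroups. The above form follows by adjoining identities.

## 3 The commerge problem in a fixed abelian category

### 3.1 Decidable cases

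**Proposition 5.** *Let $\mathcal A$ be a nonzero abelian category. Truth in $\mathcal A$ is decidable, and independent of $\mathcal A$, for:*

1. *the sentences of $\Sigma$ without equality, including all commerge formulas on acyclic quivers;*
2. *the commerge formulas with a single subquiver, on arbitrary quivers.*

*Proof.* For the first point, define a $\Sigma$-structure $\mathcal K$ as follows. The sort $Q$ is the set of path relations on $Q$, restriction is inverse image, and $\mathrm{commute}$ holds only of the relation identifying all parallel paths. Each sort is finite and computable, so truth in $\mathcal K$ is decidable.

Map a diagram $D$ in $\mathcal A$ to the relation $D(p)=D(q)$ on parallel paths. This map is compatible with restrictions, and it preserves and reflects $\mathrm{commute}$. It is surjective, by Lemma 3 applied to the quotients of $\langle Q\rangle$. By induction on formulas, $\mathcal A$ and $\mathcal K$ satisfy the same sentences without equality.

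For the second point, let $Q_0\subseteq Q$. Call an arrow $a\notin Q_0$ *avoidable* if some path using $a$ is parallel to a path not using $a$. This is decidable by reachability tests. If $a$ is avoidable, send all vertices to an object $S\ne0$, the arrow $a$ to $0$, and all other arrows to $\mathrm{id}_S$. This diagram refutes the formula.

Suppose that no arrow is avoidable. Then no arrow outside $Q_0$ lies on a cycle. Two parallel paths thus use the same arrows outside $Q_0$, once each and in the same order. These arrows cut them into pairs of parallel segments made of arrows of $Q_0$. Hence the formula holds in every category. ∎

### 3.2 From monoids to groups

We transport Theorem 4 to the triviality of groups, in two steps. An element of a group *survives* if it is nontrivial in some finite quotient. The first step follows the idea by which Krstić and McCool finitely present Steinberg groups [15].

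**Lemma 6.** *From a word instance, one can compute a finitely presented group $G$ and a word $w$ in its generators such that $w=1$ if the instance is valid, and $w$ survives if the instance is finitely refutable.*

*Proof.* Write $[x,y]=xyx^{-1}y^{-1}$. Indices range over $\{1,\dots,5\}$. Consider symbols $x_{ij}(r)$, for $i\ne j$ and $r$ a word over $B$, and the relations
$$[x_{ij}(r),x_{kl}(s)]=1\qquad(j\ne k,\ i\ne l),\tag{C}$$
$$[x_{ik}(r),x_{kj}(s)]=x_{ij}(rs)\qquad(i,j,k\text{ distinct}).\tag{M}$$
Let $G_0$ be generated by the symbols with $|r|\le1$, subject to the finitely many instances of (C) and (M) that involve only these symbols. We claim that $x_{ij}(r)\in G_0$ can be defined for all words $r$ so that every instance holds.

We use the following identity. In any group, set $c=[x,y]$ and $d=[y,z]$. If $x$ commutes with $z$, and $d$ commutes with $c$ and $z$, then
$$xdx^{-1}=[cy,z]=c\,d\,z\,c^{-1}z^{-1}=[c,z]\,d,$$
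that is, $[x,d]=[c,z]$. Take $x=x_{ik}(r)$, $y=x_{kl}(s)$ and $z=x_{lj}(t)$, with $i,j,k,l$ distinct. We obtain
$$[x_{ik}(r),x_{kj}(st)]=[x_{il}(rs),x_{lj}(t)],\tag{A}$$
provided that (M) is known for $(r,s)$ and $(s,t)$, and (C) for the words $r,t,rs,st$.

Suppose that the claim is established for words of length at most $m$, where $m\ge1$. Let $|u|=m+1$. Then (A) applies whenever $u=rst$ with $r$ and $t$ nonempty. Consider the commutators $[x_{ik}(u'),x_{kj}(u'')]$, where $u=u'u''$ and both factors are nonempty. By (A) with $s$ empty, they do not depend on $k$. By (A) with $s$ nonempty, they do not depend on the factorization. We define $x_{ij}(u)$ as their common value, so that (M) holds for nonempty factors.

Next, we prove (C) for words of length at most $m+1$, by induction on $|r|+|s|$. By symmetry we may assume $|r|=m+1$. Choose an index $h\notin\{i,j,k,l\}$. Then $x_{ij}(r)$ is a commutator of elements $x_{ih}(r')$ and $x_{hj}(r'')$ with shorter words, and both commute with $x_{kl}(s)$.

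Finally, (A) now applies to the triples $(\varepsilon,u',u'')$ and $(u',u'',\varepsilon)$, where $\varepsilon$ is the empty word. This gives (M) for $(\varepsilon,u)$ and $(u,\varepsilon)$, and proves the claim.

Let $G$ be the quotient of $G_0$ by the relations $x_{ij}(r)=x_{ij}(s)$, for $i\neq j$ and $(r,s)\in\mathcal R$. Set $w=x_{12}(p)x_{12}(q)^{-1}$. Both are computable, since each $x_{ij}(r)$ is an explicit iterated commutator.

By (M), the condition "$x_{ij}(r)=x_{ij}(s)$ in $G$ for all $i\ne j$" is a congruence on words. It contains $\mathcal R$, so $w=1$ if the instance is valid. Suppose instead that a morphism $f$ to a finite monoid $M$ refutes the instance. The elementary matrices $1+f(r)e_{ij}$ satisfy (C), (M) and the added relations. They define a morphism from $G$ to the finite group $\mathrm{GL}_5(\mathbb F_2[M])$, which sends $w$ to $1+(f(p)-f(q))e_{12}\ne1$. ∎

**Lemma 7.** *From a finitely presented group $G$ and a word $w$, one can compute a finitely presented group $H$ which is trivial if $w=1$ in $G$, and which has a nontrivial finite quotient if $w$ survives.*

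*Proof.* Let $a_1,\dots,a_n$ be the generators of $G$. The group $H$ has generators $t_j$ and $b_j$, for $0\le j\le 2n$. Read $a_i$ as $t_{2i-1}t_{2i}$, and set $u=t_0wt_0w^{-1}$. The relations of $H$ are those of $G$, together with
$$t_j^2=b_j^2=(b_ju)^3=(b_jt_j)^3=1\qquad(0\le j\le2n).$$
If $w=1$, then $u=1$. Thus $b_j^2=b_j^3=1$, so $b_j=1$. In turn $t_j^2=t_j^3=1$, so $H$ is trivial.

Suppose that $w\neq1$ in a finite quotient $F$ of $G$. Let $F$ act on
$$\Omega=(F\times\{0,1\})\sqcup\{\alpha,\beta\}$$
by left translation on the two copies of $F$, fixing $\alpha$ and $\beta$. Every permutation of a finite set is a product of two permutations of order at most two, since a rotation of a polygon is a product of two reflections. Decompose the action of $a_i$ on $F\times\{0,1\}$ in this way, and extend both factors by the transposition $(\alpha\ \beta)$. This gives permutations $t_{2i-1},t_{2i}$ of order exactly two, with product $a_i$.

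Let $t_0$ be the transposition of $(1,0)$ and $(1,1)$. Then $wt_0w^{-1}$ is the transposition of $(w,0)$ and $(w,1)$, which is disjoint from $t_0$. Hence $u$ has order two. All relations not involving the $b_j$ now hold in $\mathrm{Sym}(\Omega)$. We adjoin the $b_j$ one at a time, by the following claim.

*If $u,t$ have order two in a finite group $P$, then $P$ embeds in a finite group containing an element $b$ with $b^2=(bu)^3=(bt)^3=1$.*

Let $\Delta=\langle u,t\rangle$, and let $m$ be the order of $ut$. We first embed $\Delta$ in a finite group $P'$ containing a suitable $b$. If $m=1$, take $P'=\mathrm{Sym}(3)$. Otherwise, $\Delta$ is dihedral of order $2m$. It is thus the subgroup generated by $u,t$ in the Coxeter group
$$\langle u,t,b\mid u^2,\ t^2,\ b^2,\ (ut)^m,\ (bu)^3,\ (bt)^3\rangle,$$
which is linear [12, Sections 5.3–5.5]. Finitely generated linear groups are residually finite [18], so $\Delta$ embeds in a finite quotient $P'$ of this group.

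We now amalgamate $P$ and $P'$ in the classical way [20]. Let both act freely on a set $Z$ with $|P|\,|P'|$ elements. The two resulting actions of $\Delta$ are free, hence conjugate. After conjugating the action of $P'$, they coincide. The group $\mathrm{Sym}(Z)$ then proves the claim.

We obtain a morphism from $H$ to a finite group in which $t_0\ne1$. ∎

**Remark 8.** The proof shows that $w$ normally generates $H$. Thus $H$ has a nontrivial finite quotient if and only if $w$ survives in $G$. The existence of such a construction is the encoding theorem of Bridson and Wilton [3, Theorem C], proved there with malnormal amalgams of virtually free groups. Its statement does not include the triviality of $H$ when $w=1$, which we need. This is why we gave a direct proof.

### 3.3 From groups to diagrams

**Lemma 9.** *From a finitely presented group $H$, one can compute a two-piece formula $\varphi_H$ with the following property. A category $\mathcal C$ satisfies $\varphi_H$ if and only if, for every object $V$ of $\mathcal C$, every morphism $H\to\mathrm{Aut}(V)$ is trivial.*

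*Proof.* By triangulating the presentation complex, compute a finite connected simplicial complex $K$ with fundamental group $H$. For nonempty faces $x,y$ of $K$, write $x\sim y$ if $x\subseteq y$ or $y\subseteq x$. The sets of pairwise comparable faces are the simplices of the barycentric subdivision of $K$. Fix a spanning tree $T$ of this subdivision. The edge-path presentation of $H$ has generators $h_{xy}$, for $x\sim y$, and relations
$$h_{xy}=1\quad\text{if }x=y\text{ or }\{x,y\}\in T,\qquad\qquad h_{yz}h_{xy}=h_{xz}\quad\text{if }x\sim y\sim z\sim x.\tag{1}$$

Every closed walk $x_1\sim x_2\sim x_3\sim x_4\sim x_1$ is null-homotopic. If $x_1\sim x_3$ or $x_2\sim x_4$, it is filled by two possibly degenerate triangles. Otherwise the inclusions alternate, and up to rotation both $x_1,x_3$ are contained in both $x_2,x_4$. Then $x_1\cup x_3$ is a face comparable with all four, and the walk bounds a cone. Consequently,
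$$h_{yz}h_{xy}=h_{y'z}h_{xy'}\qquad\text{whenever }x\sim y\sim z\text{ and }x\sim y'\sim z.\tag{2}$$

We define two quivers.

- The quiver $Q_1$ has vertices $(x,i)$, for $x$ a face and $i\in\{0,1,2\}$. It has an arrow $a^i_{xy}\colon(x,i)\to(y,i+1)$ for each $x\sim y$ and $i\in\{0,1\}$.
- The quiver $Q_0$ has the vertices of $Q_1$ and two new vertices $s,t$. It contains the arrows $a^i_{xy}$ such that $x=y$ or $\{x,y\}\in T$. It also has arrows $s\to v$ and $v\to t$ for every vertex $v$ of $Q_1$, and one arrow $t\to s$.

Removing $t\to s$ makes $Q=Q_0\cup Q_1$ acyclic. Let $\varphi_H$ be the associated two-piece formula.

Suppose that $\rho\colon H\to\mathrm{Aut}(V)$ is nontrivial. Send every vertex to $V$, the arrow $a^i_{xy}$ to $\rho(h_{xy})$, and all other arrows to the identity. All arrows of $Q_0$ are sent to identities, and $Q_1$ commutes by (2). Choose $x\sim y$ with $\rho(h_{xy})\ne1$. The paths $s\to(x,0)\to(y,1)$ and $s\to(y,1)$ have different values, so $\varphi_H$ fails.

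Conversely, let $D$ be a diagram that commutes on $Q_0$ and on $Q_1$. The quiver $Q_0$ is strongly connected. For each vertex $v$, its paths from $s$ to $v$ thus have a common value $\theta_v$, which is invertible. For each arrow $a\colon v\to v'$, replace $D(a)$ with $\theta_{v'}^{-1}D(a)\theta_v$. This affects the commutativity of no subdiagram. Now all vertices are sent to $V=D(s)$, and all arrows of $Q_0$ to the identity.

Compare the paths from $(x,0)$ to $(y,2)$ through $(x,1)$ and through $(y,1)$. This shows that $D(a^1_{xy})=D(a^0_{xy})$, and we call this morphism $d_{xy}$. For pairwise comparable $x,y,z$, compare the paths from $(x,0)$ to $(z,2)$ through $(y,1)$ and through $(z,1)$. This gives $d_{yz}d_{xy}=d_{xz}$. Taking $z=x$ shows that the $d_{xy}$ are invertible. By (1), they define a morphism $H\to\mathrm{Aut}(V)$. If this morphism is trivial, all arrows are sent to the identity, and $D$ commutes. ∎

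**Theorem 10.** *The two-piece formulas true in all categories, and those false in all nonzero abelian categories, are recursively inseparable. In particular, for each nonzero abelian category $\mathcal A$, the truth of two-piece formulas in $\mathcal A$ is undecidable.*

*Proof.* Apply Lemmas 6, 7 and 9 in turn to a word instance. If the instance is valid, then $H$ is trivial and $\varphi_H$ holds in all categories. If it is finitely refutable, then $H$ has a nontrivial finite quotient. By Lemma 3, this quotient acts faithfully on an object of any given nonzero abelian category, so $\varphi_H$ fails there. A decidable separating set would therefore contradict Theorem 4. The formulas true in $\mathcal A$ form a separating set. ∎

**Corollary 11.** *The theory $\mathcal T_{\rm ab}^+$ is essentially undecidable.*

*Proof.* Given a consistent extension, the two-piece formulas whose translations into $\Sigma$ follow from it form a separating set. ∎

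## 4 An abelian category without arithmetic

The standard way to prove essential undecidability is to interpret $\mathsf Q$ or $\mathsf R$. We show that Corollary 11 cannot be strengthened in this way.

### 4.1 Boolean powers

A *Stone space* is here a nonempty compact Hausdorff space with a basis of clopen sets.

**Definition 12 (Boolean power).** For a category $\mathcal A$ and a Stone space $X$, the objects, resp. morphisms, of $\mathcal A[X]$ are the locally constant maps from $X$ to the objects, resp. morphisms, of $\mathcal A$. The category structure is defined pointwise.

A tuple $a$ of diagrams in $\mathcal A[X]$ is a locally constant map from $X$ to tuples of diagrams in $\mathcal A$. Its set of values $a(X)$ is finite. An atom holds in $\mathcal A[X]$ if and only if it holds at every point of $X$.

A *Horn formula* is a quantifier prefix followed by a conjunction of clauses, each with at most one non-negated atom. Commerge formulas and their negations are equivalent to Horn sentences. So is the existence of a nonzero object, which amounts to that of a non-commutative diagram over two parallel arrows.

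**Lemma 13.** *If $\mathcal A$ is abelian, then $\mathcal A[X]$ is abelian and satisfies every Horn sentence true in $\mathcal A$.*

*Proof.* Any finite family of objects and morphisms is constant on the pieces of a finite clopen partition. Hence finite limits and colimits exist and are computed pointwise. The map from the coimage to the image of a morphism is pointwise invertible, and thus invertible. So $\mathcal A[X]$ is abelian.

A Horn formula that holds at every point holds in $\mathcal A[X]$. This is immediate for clauses, and it passes to conjunctions and universal quantifiers. For an existential quantifier, choose one witness for each of the finitely many values of the free variables. ∎

For the rest of this section, $X$ has no isolated point. Every nonempty clopen set can then be split into any positive finite number of nonempty clopen sets. Applied to the fibres of a tuple $a$, this gives the following property.

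> $(*)$ If $Z$ is a finite set of pairs of tuples, of fixed sorts, whose first projection is $a(X)$, then $Z=(a,b)(X)$ for some tuple $b$.

A *colouring* is a map to a finite set. The next lemma is a form of the Feferman–Vaught theorem [4].

**Lemma 14.** *For each formula $\phi(x)$, where $x$ is a tuple of variables, there is a colouring $c$ of the corresponding tuples of $\mathcal A$ such that the truth of $\phi(a)$ in $\mathcal A[X]$ depends only on the set $c(a(X))$.*

*Proof.* For an atom, colour by the truth value. For a Boolean combination, take the product of the colourings. Let now $\phi(x)$ be $\exists y\,\psi(x,y)$, and let $c$ be a colouring for $\psi$. Define $c'(\alpha)$ as the set of colours $c(\alpha,\beta)$, where $\beta$ ranges over the sort of $y$.

Suppose that $c'(a(X))=c'(a'(X))$ and that $\psi(a,b)$ holds. Set $\Gamma=c((a,b)(X))$. The sets $c'(\alpha)\cap\Gamma$, for $\alpha\in a(X)$, are nonempty and cover $\Gamma$. The same is therefore true for $\alpha\in a'(X)$. For each $\alpha\in a'(X)$ and each $\gamma\in c'(\alpha)\cap\Gamma$, choose a pair $(\alpha,\beta)$ of colour $\gamma$. By $(*)$, the chosen pairs form the set $(a',b')(X)$ for some $b'$. Its set of colours is $\Gamma$, so $\psi(a',b')$ holds. ∎

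### 4.2 Finite definable quotients

**Lemma 15.** *For each formula $E(x,x',y)$ there is an integer $N$ with the following property. Let $b$ be a tuple of $\mathcal A[X]$ such that $E(\cdot,\cdot,b)$ is symmetric and transitive, hence an equivalence relation on $D=\{a\mid E(a,a,b)\}$. If it has finitely many classes, then it has at most $N$ classes.*

*Proof.* Let $c$ be a colouring for $E$ given by Lemma 14, with $k$ colours. Fix $b$, write $\equiv$ for the equivalence relation, and suppose that it has $n$ classes. For a tuple $a$, set
$$\mathrm{val}(a)=(a,b)(X),\qquad\delta(a)=c\bigl((a,a,b)(X)\bigr).$$
We show that $a\equiv a'$ whenever $a,a'\in D$ and $\delta(a)=\delta(a')$. The lemma follows with $N=2^k$.

Let $V=\mathrm{val}(a)\cup\mathrm{val}(a')$. For $U\subseteq V$, define
$$\Delta U=\{(\alpha,\alpha,\beta)\mid(\alpha,\beta)\in U\},\qquad U*V=\{(\alpha,\alpha',\beta)\mid(\alpha,\beta)\in U,\ (\alpha',\beta)\in V\}.$$
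Call a tuple $e$ *full* if $\mathrm{val}(e)=V$. Every full tuple $e$ belongs to $D$, because
$$\delta(e)=c(\Delta V)=\delta(a)\cup\delta(a')=\delta(a).$$

Given tuples $d_1,\dots,d_m$ with $\mathrm{val}(d_i)\subseteq V$, there is a full tuple $e$ such that
$$(d_i,e,b)(X)=\mathrm{val}(d_i)*V\qquad\text{for all }i.$$
Indeed, on each fibre of $(d_1,\dots,d_m,b)$ the tuple $b$ has a single value $\beta$. By $(*)$, we can let $e$ take there exactly the values $\alpha$ with $(\alpha,\beta)\in V$. We say that $e$ is *generic* over the $d_i$.

We first prove that all full tuples are equivalent. Choose full tuples $e_0,\dots,e_n$, each generic over the previous ones. Two of them are equivalent. Thus $E$ holds of one triple with colour set $c(V*V)$, hence of all such triples. Now let $e,e'$ be any full tuples, and take $e''$ generic over both. Then $e\equiv e''\equiv e'$.

By $(*)$, the set $\Delta V\cup(\mathrm{val}(a)*V)$ equals $(e,e',b)(X)$ for some $e,e'$. Both are full, so $E(e,e',b)$ holds. The colour set of this triple is just $c(\mathrm{val}(a)*V)$, since
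$$c(\Delta V)=\delta(a)=c(\Delta\,\mathrm{val}(a))\subseteq c(\mathrm{val}(a)*V).$$
So $E$ holds of every triple with colour set $c(\mathrm{val}(a)*V)$. The same argument applies to $a'$. A tuple generic over $a$ and $a'$ is therefore equivalent to both, and $a\equiv a'$. ∎

**Theorem 16.** *Let $\mathcal A$ be a nonzero abelian category, and let $X$ be a Stone space without isolated point. Then $\mathcal A[X]$ is a nonzero abelian category which satisfies the same commerge formulas as $\mathcal A$, and in which no model of $\mathsf R$ is interpretable, even with parameters. Consequently, neither $\mathcal T_{\rm ab}^+$ nor any consistent extension of it by Horn sentences interprets $\mathsf R$.*

*Proof.* By Lemma 13, $\mathcal A[X]$ is nonzero, abelian, and agrees with $\mathcal A$ on commerge formulas. Suppose that it interprets a model of $\mathsf R$. Fix a piece of the interpretation for $x,x'$ and a piece for $y$. Let $E$ be the translation of
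$$x=x'\ \wedge\ x\le y,$$
relativized to these pieces, with the parameters of the interpretation appended to $y$. When $y$ represents a numeral, $E$ has finitely many classes, and Lemma 15 bounds their number. There are finitely many pieces, so the size of $\{x\mid x\le\underline n\}$ is bounded independently of $n$. This is absurd.

For the last assertion, take a model $\mathcal A$ of the extension, and let $X$ be the Cantor space. By Lemma 13, $\mathcal A[X]$ is again a model of the extension. ∎

**Example 17.** Let $\mathcal A$ be the category of matrices over $\mathbb F_2$, and let $X$ be the Cantor space. Then $\mathcal A[X]$ is equivalent to the category of finitely presented modules over the countable atomless Boolean ring. Its two-piece commerge problem is undecidable, and it interprets no model of $\mathsf R$.

## 5 Arithmetic from an indecomposable object

In the categories of Theorem 16, each nonzero object is a sum of two nonzero objects with no nonzero morphism between them. We now prove that every abelian category which interprets no model of $\mathsf Q$ has this property. Fix an abelian category and a centrally indecomposable object $S$.

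### 5.1 Representations

An object of $\mathrm{Rep}_k$ is a tuple $x=(V;a_1,\dots,a_k)$, where the $a_i$ are endomorphisms of $V$. A morphism of such tuples is a morphism of the underlying objects which intertwines corresponding endomorphisms.

We reduce the number of endomorphisms by a classical device of representation theory, see for instance [2]. For $x=(V;a_1,\dots,a_8)$, set
$$\Phi(x)=\bigl(V^8;\ \sigma,\ e,\ \mathrm{diag}(a_1,\dots,a_8)\bigr)\in\mathrm{Rep}_3,$$
where $\sigma$ permutes the summands cyclically and $e$ projects onto the first one.

**Lemma 18.** *The morphisms $\Phi(x)\to\Phi(y)$ are exactly the $\mathrm{diag}(f,\dots,f)$, for $f\colon x\to y$. In particular, $\Phi(x)\cong\Phi(y)$ if and only if $x\cong y$.*

*Proof.* A morphism intertwines all the matrix units $\sigma^ie\sigma^{-j}$, so it has the form $\mathrm{diag}(f,\dots,f)$. Such a matrix intertwines the third endomorphisms if and only if $f$ is a morphism from $x$ to $y$. ∎

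**Definition 19 (Rigid object).** An object $x$ of $\mathrm{Rep}_k$, with underlying object $V$, is *rigid* if there are morphisms $i\colon S\to V$ and $r\colon V\to S$ such that:

- $ri=\mathrm{id}_S$;
- every $\alpha\in\mathrm{End}(x)$ commutes with $ir$;
- the map $\alpha\mapsto\bar\alpha=r\alpha i$ is a bijection from $\mathrm{End}(x)$ to $\mathrm{End}(S)$.

In this case $\alpha i=i\bar\alpha$ and $r\alpha=\bar\alpha r$, so the bijection is a ring isomorphism. If $x\in\mathrm{Rep}_8$ is rigid, then so is $\Phi(x)$: compose $i$ and $r$ with the injection and the projection of the first summand, and apply Lemma 18.

Let $\pi$ be an endomorphism of $V$, and let $f=(f_1,f_2,f_3)$ be a triple of endomorphisms of $V$. We say that $(\pi,f)$ *displays* $(U;g_1,g_2,g_3)$ if there are $j\colon U\to V$ and $q\colon V\to U$ such that
$$qj=\mathrm{id}_U,\qquad jq=\pi,\qquad qf_nj=g_n\quad(n=1,2,3).$$
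For instance, $(\mathrm{id}_V,f)$ displays exactly the objects isomorphic to $(V;f)$. We use the following invariance property.

> $(**)$ Let $V$ be a direct summand of $V'$, with injection $\iota$ and projection $\rho$. If $\rho f'_n\iota=f_n$ for all $n$, then $(\iota\pi\rho,f')$ and $(\pi,f)$ display the same objects.

Indeed, witnesses $(j,q)$ for $(\pi,f)$ give witnesses $(\iota j,q\rho)$ for $(\iota\pi\rho,f')$. Conversely, witnesses $(j',q')$ for the latter satisfy $j'=\iota\rho j'$ and $q'=q'\iota\rho$. Hence $(\rho j',q'\iota)$ are witnesses for $(\pi,f)$.

### 5.2 Interpretations

A *block* of a ring is a minimal nonzero central idempotent. We shall index the elements of a set by the blocks of an endomorphism ring. One extra endomorphism then ties the blocks together, so that the set can serve as a single element of another set.

**Theorem 20.** *The theory $\mathcal T_{\rm ab}^{\rm ind}$ interprets $\mathsf Q$, with a centrally indecomposable object as only parameter.*

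*Proof.* It suffices to interpret adjunctive set theory. A *code* is a rigid object of $\mathrm{Rep}_8$. We write it $x=(V;p,f,t,z)$, where $p,z$ are endomorphisms and $f,t$ are triples of endomorphisms. Let $x^\circ=(V;p,f,t)\in\mathrm{Rep}_7$ be obtained by forgetting $z$.

The domain of the interpretation consists of the codes, and equality is interpreted by isomorphism. We define membership by
$$u\in x\quad\Longleftrightarrow\quad(cp,f)\text{ displays }\Phi(u)\text{ for some block }c\text{ of }\mathrm{End}(x^\circ).$$
This relation is invariant under isomorphism in both arguments. All these definitions quantify over a fixed number of objects and morphisms. They are thus given by first-order formulas in the parameter $S$, which do not depend on the category.

The tuple $(S;0,\dots,0)$ is a code. It has no element, because $(0,f)$ only displays zero objects, whereas codes are nonzero. This proves the first axiom.

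For the second axiom, let $x=(V;p,f,t,z)$ and $y$ be codes, and write $\Phi(y)=(Y;g)$. Let $(i_x,r_x)$ and $(i_y,r_y)$ witness the rigidity of $x$ and of $\Phi(y)$. On $W=V\oplus Y$, consider
$$m=(W;\ p\oplus1,\ f\oplus g,\ t\oplus0,\ 1\oplus0)\in\mathrm{Rep}_8,$$
where triples are summed componentwise. The last entry forces the endomorphisms of $m$ to be diagonal. Hence
$$\mathrm{End}(m)=\mathrm{End}(x^\circ)\times\mathrm{End}(\Phi(y)).\tag{3}$$
Let $\ell$ be the endomorphism of $W$ whose only nonzero component is $i_yr_x\colon V\to Y$. We define $x'=(W^8;p',f',t',z')$ by $(W^8;t')=\Phi(m)$ and
$$p'=\mathrm{diag}(p\oplus1,0,\dots,0),\qquad f'_n=\mathrm{diag}(f_n\oplus g_n,0,\dots,0),\qquad z'=\mathrm{diag}(z\oplus0,\ \ell,\ 0,\dots,0).$$
By Lemma 18, the endomorphisms of $W^8$ commuting with $t'$ are the diagonal copies of the endomorphisms of $m$. These automatically commute with $p'$ and $f'$. We can therefore identify $\mathrm{End}(x'^\circ)$ with the ring (3).

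We check that $x'$ is a code. An element $(\alpha,\beta)$ of (3) commutes with $z'$ if and only if
$$\alpha\in\mathrm{End}(x)\qquad\text{and}\qquad\beta\, i_yr_x=i_yr_x\,\alpha.$$
By rigidity, the second condition reads $i_y\bar\beta r_x=i_y\bar\alpha r_x$, that is, $\bar\beta=\bar\alpha$. Each $\alpha\in\mathrm{End}(x)$ thus has exactly one matching $\beta$, and $(\alpha,\beta)\mapsto\bar\alpha$ is a bijection from $\mathrm{End}(x')$ to $\mathrm{End}(S)$. Hence $x'$ is rigid. Its witnesses are $i_x$ and $r_x$, composed with the injection and the projection of $V$ in the first copy of $W$.

It remains to compute the elements of $x'$. The ring $\mathrm{End}(\Phi(y))$ is isomorphic to $\mathrm{End}(S)$, so its only block is $1$. The blocks of (3) are therefore $(0,1)$ and the $(c,0)$, for $c$ a block of $\mathrm{End}(x^\circ)$. Apply $(**)$ to the summands $V$ and $Y$ of the first copy of $W$.

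- For $c'=(c,0)$, the pair $(c'p',f')$ displays the same objects as $(cp,f)$.
- For $c'=(0,1)$, it displays the same objects as $(\mathrm{id}_Y,g)$, namely those isomorphic to $\Phi(y)$.

Thus $u\in x'$ if and only if $u\in x$ or $\Phi(u)\cong\Phi(y)$. By Lemma 18, the latter condition means $u\cong y$. ∎

This lower bound is optimal, even if one asks for a simple object.

**Proposition 21.** *The theory $\mathsf Q$ interprets $\mathcal T_{\rm ab}$ together with the existence of a simple object. In particular, it interprets $\mathcal T_{\rm ab}^{\rm ind}$.*

*Proof.* We work in $I\Delta_0+\Omega_1$. The objects are the numbers $n$ such that $2^n$ exists, a class closed under sums and products. The morphisms are the matrices over $\mathbb F_2$, coded by their dimensions and a string of bits. Matrix sums, products and block decompositions are definable, and their usual identities are provable [22].

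Given a matrix $A$, consider the following statement about $k$. There are matrices $P,P'$ with two-sided inverses such that $PAP'=\mathrm{diag}(1_j,A')$, where either $j=k$, or $j<k$ and $A'=0$. All its witnesses have polynomially many bits, so bounded induction on $k$ applies. The induction step is one pivot of Gaussian elimination. Taking for $k$ the smaller dimension of $A$ yields the normal form $PAP'=\mathrm{diag}(1_j,0)$.

The object $0$ is a zero object, and $m+n$ is a product and a coproduct of $m$ and $n$. Up to isomorphisms, each morphism is a coordinate projection followed by a coordinate injection. The complementary coordinates provide its kernel and its cokernel. A monomorphism is a coordinate injection up to isomorphisms, hence a kernel. Dually, an epimorphism is a cokernel. These are Freyd's axioms [5]. Finally, the normal form shows that the object $1$ is simple. ∎

For Boolean powers, Theorems 16 and 20 combine into an exact criterion.

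**Corollary 22.** *Let $\mathcal A$ be an abelian category with a centrally indecomposable object, and let $X$ be a Stone space. The following are equivalent:*

1. *$X$ has an isolated point;*
2. *$\mathcal A[X]$ interprets a model of $\mathsf Q$, with parameters;*
3. *$\mathcal A[X]$ interprets a model of $\mathsf R$, with parameters.*

*Proof.* The object equal to $S$ at an isolated point and to $0$ elsewhere has endomorphism ring $\mathrm{End}(S)$. So the first point implies the second, by Theorem 20. The second implies the third since $\mathsf Q$ extends $\mathsf R$. The third implies the first by Theorem 16. ∎

## 6 Conclusion

The decision procedure of [17] for the acyclic commerge problem, of which a practical version is verified in [6], cannot be extended to quivers with one backward arrow. This remains so with only two hypotheses, and whichever nonzero abelian category is fixed. The obstruction is strictly weaker than the presence of arithmetic, since $\mathcal T_{\rm ab}^+$ does not interpret $\mathsf R$. Postulating one centrally indecomposable, indecomposable or simple object raises the theory exactly to the strength of $\mathsf Q$.

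Undecidability results for diagram chasing go back to Hutchinson [13], whose diagrams carry exactness hypotheses. Lipshitz [16] obtained related results for finite-dimensional projective geometries. Corollary 11 alone also follows directly from Theorem 4 and Lemma 3. The content of Theorem 10 is that two-piece formulas suffice.

The closest work to that theorem known to us is by Bridson and Wilton [3]. Building on Slobodskoi's theorem on the universal theory of finite groups [21], they prove that the existence of a nontrivial finite quotient, or of a nontrivial finite-dimensional representation, is undecidable for finitely presented groups. Herrmann, Tsukamoto and Ziegler [11] transfer this result to modular lattices and related structures. Section 3.2 is a short route to an inseparability form of the Bridson–Wilton theorem. The filling of closed walks of length at most four in Lemma 9 is familiar from discrete homotopy theory [1].

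Essentially undecidable theories that do not interpret $\mathsf R$ were known before. Finitely axiomatized ones come from Hanf's constructions [10], and other examples are studied by Jeřábek [14] and Visser [24]. Uniform bounds on finite definable sets, as in Lemma 15, also appear in [14], for existentially closed structures. Those theories were designed for logical purposes. Corollary 11 and Theorem 16 show that the finitely many textbook axioms of a nonzero abelian category already provide an example.
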